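\documentclass[conference]{IEEEtran}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{remark}
\newtheorem{theorem}{\hskip 1em Theorem}
\newtheorem{proposition}{\hskip 1em Proposition}
\newtheorem{lemma}{\hskip 1em Lemma}
\newtheorem{remark}{\hskip 1em Remark}
\newtheorem{definition}{\hskip 1em Definition}
\newcommand{\Code}{\mathscr C}
\newcommand{\Dec}{\mathcal D}
\newcommand{\FF}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{Linear Codes for Deterministic Identification over Binary Symmetric Channels with Unknown Crossover Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much deterministic identification (DID) over a binary symmetric channel depends on knowing the crossover probability $\delta$. We answer the question for linear codes, with $\delta$ confined to a fixed closed interval below $1/2$. If the receiver knows only that $\delta\le\Delta$, the threshold rate of a random linear code falls from $1$ to exactly Wyner's common information of the doubly symmetric binary source with parameter $\Delta$. The best linear codes, in contrast, lose at most a constant factor in redundancy. When both errors are bounded by $e^{-L}$, with $2\le L\asymp n^\alpha$ and $0\le\alpha<1$, their redundancy is $\Theta(n^{(1+\alpha)/2}\log n)$ whether or not $\delta$ is known. For transitive linear codes of length $n=2^m$, the optimal redundancy has the same order if $\delta$ is known, but is $\Theta(n/\log n)$ otherwise. The latter lower bound holds at all large lengths and covers every linear cyclic code. Finally, Reed--Muller codes achieve the DID capacity when $\delta$ is known and fail to achieve it otherwise.
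\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} receivers in sensing and control networks only have to recognize one wake-up call, alarm or command. They may listen rarely and have little chance to measure the channel beforehand. Their task is modeled by \emph{identification}, in which the receiver tests whether one message of its choice was sent. Ahlswede and Dueck~\cite{AD} proved that a randomized encoder can serve doubly exponentially many messages in this way.

Without encoder randomness one obtains \emph{deterministic identification} (DID). Its capacity over a binary symmetric channel (BSC) is one bit per symbol for every crossover probability $\delta<1/2$~\cite{JaJa,AC,SPBD}. Rate--reliability bounds for general channels were given in~\cite{CDBW}. For the BSC, Liu \emph{et al.}~\cite{Liu} placed the backoff from capacity at errors $e^{-nE}$ between the orders $E\log(1/E)$ and $\sqrt E\log(1/E)$. They use a Gilbert--Varshamov (GV) code and accept a message when the output lies in a thin Hamming shell of radius $n\delta$ about its codeword.

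This decoder needs $\delta$ to precision about $\sqrt E$, although the capacity does not depend on $\delta$ at all. Earlier work on channel uncertainty concerns first-order capacity: Ahlswede and Cai~\cite{AC} treated compound and arbitrarily varying channels, and Li \emph{et al.}~\cite{Li} treated fading without channel state information. For the BSC, training preserves the capacity at a high second-order price. A prefix of $k$ known symbols locates $\delta$ to within about $\sqrt{nE/k}$, and the relative distance of the code must then be of that size. Balancing the two costs gives a backoff of order $E^{1/3}$, up to logarithms.

Here we determine what ignorance of $\delta$ costs linear codes. Random linear codes, which meet the GV bound, suffer a first-order loss described by Wyner's common information~\cite{Wyner} (Theorem~\ref{thm:random}). Codes built from blocks of geometrically growing length keep the backoff $\sqrt E\log(1/E)$. We prove that no linear code improves on this order even for known $\delta$, which closes the gap of~\cite{Liu} for linear codes. Unequal treatment of the coordinates is essential: for unknown $\delta$, every transitive linear code has backoff $\Omega(1/\log(1/E))$ (Theorem~\ref{thm:scaling}). Reed--Muller (RM) codes, previously used for randomized identification~\cite{SFD}, achieve the DID capacity only when $\delta$ is known (Theorem~\ref{thm:RM}). All our converses allow arbitrary decoders.

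\section{Problem Formulation}

\subsection{DID Codes under Channel Uncertainty}

Logarithms are binary unless written $\ln$, and $h$ is the binary entropy function. We identify a word with its support, write $|x|$ for its weight, and put $a*b=a(1-b)+b(1-a)$. Let $B_u^\delta$ be the output law of $\mathrm{BSC}(\delta)$ on input $u\in\FF_2^n$. Fix an interval
\[
I=[\delta_0,\Delta],\qquad 0\le\delta_0\le\Delta,\qquad 0<\Delta<\tfrac12 .
\]
We call the channel \emph{known} if $\delta_0=\Delta$ and \emph{unknown} otherwise.

\begin{definition}[DID Code]
A set $\Code\subseteq\FF_2^n$ is a $(\lambda_1,\lambda_2)$-DID code for $I$ if there are regions $\Dec_u\subseteq\FF_2^n$, $u\in\Code$, not depending on $\delta$, such that
\[
B_u^\delta(\Dec_u^c)\le\lambda_1,\qquad B_v^\delta(\Dec_u)\le\lambda_2
\]
for all $\delta\in I$, $u\in\Code$ and $v\in\Code\setminus\{u\}$. These are the type-I and type-II constraints. If $\lambda_1=\lambda_2=\eta$, we speak of an $\eta$-DID code.
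\end{definition}

For a linear code it suffices to specify $\Dec=\Dec_0$, since one can take $\Dec_u=u\oplus\Dec$.

Put $\rho=1-2\Delta$, and define $p$, $q$ and $\theta$ by
\begin{equation}\label{eq:pq}
p=\max\Big\{\delta_0,\frac{1-\sqrt\rho}{2}\Big\},\quad p*q=\Delta,\quad \theta=1-2q .
\end{equation}
Since $(1-2p)(1-2q)=\rho$, we have $p\in I$ and $0\le q\le p$. Moreover, $q>0$ exactly when the channel is unknown. The idea behind~\eqref{eq:pq} is that a wrong codeword at relative distance $q$, sent through $\mathrm{BSC}(p)$, lands in the same shell as the right codeword sent through $\mathrm{BSC}(\Delta)$.

\subsection{Second-Order Quantities}

The \emph{redundancy} of $\Code$ is $r=n-\log|\Code|$, and its rate is $1-r/n$. A code is \emph{transitive} if the coordinate permutations that preserve it act transitively on the coordinates. Cyclic, extended BCH and RM codes are examples.

\begin{definition}[Optimal Linear Rates]
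Let $R_{\rm lin}(n,L)$ be the largest rate of a linear $e^{-L}$-DID code of length $n$ for $I$. Let $R_{\rm tr}(n,L)$ be the largest rate of such a code that is also transitive. We write $E=L/n$.
\end{definition}

\subsection{Auxiliary Coding-Theoretic Results}

\begin{lemma}[GV and BCH Codes~{\cite{MS}}]\label{lem:codes}
For each $k\ge1$ and real $d>0$, some linear code of length $k$ has no nonzero word of weight at most $d$ and has redundancy at most $1+d\log(e+ek/d)$.

If $k=2^m$ and $1\le d\le k/4$, an extended BCH code has the same distance property and redundancy at most $1+md$. Its coordinates are indexed by $\FF_{2^m}$, and it is invariant under translations.
\end{lemma}

For $d>k/2$, the first statement is met by the code $\{0\}$. The next lemma is a one-sided form of the shell test in~\cite{Liu}.

\begin{lemma}\label{lem:ball}
Let $\mathcal S(d)=\{y\in\FF_2^k:|y|\le k\Delta+\rho d/2\}$. Then $B_0^\Delta(\mathcal S(d)^c)$, and $B_x^\Delta(\mathcal S(d))$ for each $|x|\ge d$, are at most $\exp(-\rho^2d^2/(2k))$.
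\end{lemma}
\begin{proof}
The mean output weight under $B_x^\Delta$ is $k\Delta+\rho|x|$. Apply Hoeffding's inequality.
\end{proof}

\section{DID Threshold of Random Linear Codes}

We begin with the loss suffered by a typical linear code.

\begin{theorem}[Threshold Rate]\label{thm:random}
Fix $R\in(0,1)$. Let $\Code$ be the kernel of a uniformly random binary $r\times n$ matrix, where $r=\lceil n(1-R)\rceil$, and put
\[
R^*=1+h(\Delta)-h(p)-h(q).
\]
There are a constant $a>0$ and a sequence $\xi_n\to0$ such that the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] If $R<R^*$, then $\Code$ is an $e^{-an}$-DID code for $I$.
\item[(b)] If $R>R^*$, then every choice of decoding regions has $\lambda_1+\lambda_2\ge1-\xi_n$.
\end{enumerate}
\end{theorem}

\begin{remark}
For a known channel, $R^*=1$. For $I=[0,\Delta]$,
\[
R^*=1+h(\Delta)-2h\Big(\frac{1-\sqrt{1-2\Delta}}2\Big).
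\]
This is Wyner's common information of a uniform bit and its image under $\mathrm{BSC}(\Delta)$~\cite{Wyner}. At $\Delta=0.11$ it is about $0.858$, while the transmission capacity is about $0.5$.
\end{remark}

\noindent\emph{Entropic preparation.}
The quantity $1-R^*$ is the exponential growth rate of the number of words that could have produced a given output under some admissible noise level.

\begin{lemma}\label{lem:max}
Over independent bits $X,Z$ with $\PP(Z=1)\in I$ and $\PP(X\oplus Z=1)\in I$, the maximum of $H(X\mid X\oplus Z)$ is $1-R^*$. It is attained at $\PP(X=1)=q$, $\PP(Z=1)=p$.
\end{lemma}
\begin{proof}
The constraints force $\PP(X=1)<1/2$. Write $\EE(-1)^X=e^{-s}$ and $\EE(-1)^Z=e^{-t}$. The feasible set is $s\ge0$, $t\ge t_0$, $s+t\le T$, where $t_0=-\ln(1-2\delta_0)$ and $T=-\ln\rho$. With $g(t)=h((1-e^{-t})/2)$,
\[
H(X\mid X\oplus Z)=g(s)+g(t)-g(s+t).
\]
The derivative $g'(t)=\frac{e^{-t}}2\log\frac{1+e^{-t}}{1-e^{-t}}$ is decreasing, so $g$ is concave. The objective is therefore nondecreasing in $s$, and we may take $s+t=T$. On this line it is concave and symmetric about $t=T/2$. Its maximum is thus at $t=\max\{t_0,T/2\}$, which is~\eqref{eq:pq}.
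\end{proof}

In both parts of the proof, $\epsilon=|R-R^*|/3$.

\smallskip
\noindent\emph{Proof of achievability.}
We use a joint-type decoder, in the spirit of the random coding bound of Ahlswede and Cai for arbitrarily varying channels~\cite{AC}. Given words $c,y$, let $(X,Z)$ be distributed as the joint type of $(c,c\oplus y)$. Say that $c$ \emph{explains} $y$ if, for some $\delta\in I$,
\[
|\PP(X=x,Z=1)-\delta\,\PP(X=x)|\le\gamma,\qquad x=0,1 .
\]
Let $\Dec$ consist of the words explained by $0$ and by no other codeword. By Hoeffding's inequality, the transmitted word explains the output except with probability $4e^{-2n\gamma^2}$. This bounds the type-II error.

Suppose that both $0$ and $c$ explain $y$. For $\gamma=0$, the resulting conditions on $(X,Z)$ are those of Lemma~\ref{lem:max}. By compactness we can therefore fix $\gamma>0$ so that they imply $H(X\mid X\oplus Z)\le1-R^*+\epsilon$. Counting conditional types, a word $y$ explained by $0$ is explained by at most $(n+1)^22^{n(1-R^*+\epsilon)}$ words. Each nonzero word lies in $\Code$ with probability $2^{-r}$. Hence, for such $y$,
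\[
\PP(y\notin\Dec)\le(n+1)^22^{-2n\epsilon}.
\]

Apply Markov's inequality on each of the $n+1$ Hamming spheres about $0$. With probability at least $1-(n+1)^32^{-n\epsilon}$, at most a fraction $2^{-n\epsilon}$ of every sphere is explained by $0$ but lies outside $\Dec$. Each $B_0^\delta$ is uniform on spheres. The type-I error is then at most $4e^{-2n\gamma^2}+2^{-n\epsilon}$ for all $\delta\in I$ simultaneously.\qed

\smallskip
\noindent\emph{Proof of converse.}
We use soft covering, which goes back to~\cite{Wyner}. Since $R^*<R<1$, we have $q>0$. Let $\pi(x,y)=B_0^q(x)B_x^p(y)$, whose second marginal is $B_0^\Delta$. Put
\[
\mathcal T=\{(x,y):x\ne0,\ \pi(x,y)\le2^{-r-n\epsilon}B_0^\Delta(y)\}.
\]
Lemma~\ref{lem:max} and the law of large numbers give $\pi(\mathcal T)\to1$. Define
\[
Q(y)=2^r\sum_{c\in\Code\setminus\{0\}}\pi(c,y),
\]
and let $Q_1(y)$ be the part of this sum with $(c,y)\in\mathcal T$. The events $\{x\in\Code\}$, $x\neq0$, are pairwise independent, so
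\[
\operatorname{Var}Q_1(y)\le2^r\!\!\sum_{x:(x,y)\in\mathcal T}\!\!\pi(x,y)^2\le2^{-n\epsilon}B_0^\Delta(y)^2 .
\]
Both $\EE\|Q-Q_1\|_1$ and $\|\EE Q_1-B_0^\Delta\|_1$ are at most $\pi(\mathcal T^c)$. Thus $\xi=\|Q-B_0^\Delta\|_1$ satisfies
\[
\EE\xi\le2^{-n\epsilon/2}+2\pi(\mathcal T^c)\to0 .
\]
The measure $Q$ is a nonnegative combination of the laws $B_c^p$, $c\in\Code\setminus\{0\}$, with total mass at most $1+\xi$. As $p,\Delta\in I$, every decoder obeys
\[
1-\lambda_1\le B_0^\Delta(\Dec)\le Q(\Dec)+\xi\le\lambda_2+2\xi .
\]
Markov's inequality for $\xi$ finishes the proof.\qed

\section{Second-Order DID Asymptotics of Linear Codes}

We now pass from typical codes to the best ones. Their behavior depends on whether the coordinates may play different roles.

\begin{theorem}[Rate--Reliability Laws]\label{thm:scaling}
There are positive constants $E_0,C_1,C_2$, depending only on $I$, such that the following hold whenever $L\ge2$ and $E=L/n\le E_0$.
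\begin{enumerate}
\item[(a)] For known and unknown channels alike,
\[
C_1\sqrt E\log\frac1E\le1-R_{\rm lin}(n,L)\le C_2\sqrt E\log\frac1E .
\]
\item[(b)] If the channel is known and $n$ is a power of two, then
\[
1-R_{\rm tr}(n,L)\le C_2\sqrt E\log n .
\]
\item[(c)] If the channel is unknown, then
\[
1-R_{\rm tr}(n,L)\ge\frac{\log(1/\theta)}{\log(1/E)} .
\]
If also $n$ is a power of two and $E\le(\log n)^{-5}$, then $1-R_{\rm tr}(n,L)\le C_2/\log(1/E)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $2\le L\asymp n^\alpha$ with $0\le\alpha<1$, the least redundancy has the following exact orders.
\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|cc}
Linear codes & known & unknown\\ \hline
all & $n^{\frac{1+\alpha}2}\log n$ & $n^{\frac{1+\alpha}2}\log n$\\
transitive, $n=2^m$ & $n^{\frac{1+\alpha}2}\log n$ & $n/\log n$
\end{tabular}
\end{center}
Thus the achievability bound of~\cite{Liu}, including its logarithm, is the true law for linear codes. Part~(a) and the converse in~(c) also cover $\alpha=1$ with small exponents.
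\end{remark}

\noindent\emph{Geometric preparation.}
Once a prefix of the codeword has been verified, it can act as a training sequence for a new block of equal length. The verified length thus doubles at each step. This combines the familiar idea of decision-directed estimation with layer-by-layer verification, which was used for Gaussian DID in~\cite{Galaxy}.

Let $J=\lceil\log n\rceil$ and $\ell_j=\lceil n2^{-j}\rceil$, so that $\ell_0=n$ and $\ell_J=1$. For $1\le j\le J$, block $j$ consists of positions $\ell_j+1,\dots,\ell_{j-1}$. Its length $n_j$ satisfies $n_j\le\ell_j$ and $n_j\le n2^{1-j}$. Put
\[
L_j=L+j,\qquad K=4+\frac1{\Delta(1-\Delta)} .
\]
The following reduction does not require linearity.

\begin{proposition}\label{prop:boot}
Suppose that each $\Code_j\subseteq\FF_2^{n_j}$ is an $e^{-KL_j}$-DID code for $\{\Delta\}$. Then $\{0\}\times\Code_J\times\dots\times\Code_1$ is an $e^{-L}$-DID code for $[0,\Delta]$.
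\end{proposition}
\begin{proof}
We first give a randomized test for a codeword $u$ on output $y$. At stage $j$, compute the fraction of the first $\ell_j$ positions in which $y$ and $u$ differ. Let $\hat\delta_j$ be the minimum of this fraction and $\Delta$, and solve $\hat\delta_j*\epsilon_j=\Delta$. Pass a copy of block $j$ of $y$ through a simulated $\mathrm{BSC}(\epsilon_j)$, and apply the test of $\Code_j$ for block $j$ of $u$. Accept $u$ if all stages accept.

Suppose that the transmitted word agrees with $u$ on the first $\ell_j$ positions. By Hoeffding's inequality, $(\hat\delta_j-\delta)^2\le L_j/\ell_j$ except with probability $2e^{-2L_j}$. Condition on an output prefix for which this bound holds. Stage $j$ then sees a BSC with parameter $\delta'=\delta*\epsilon_j$, and $|\delta'-\Delta|\le|\delta-\hat\delta_j|$. For every input $x$ and event $A$ on block $j$, the Cauchy--Schwarz inequality gives
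\begin{align*}
B_x^{\delta'}(A)^2&\le B_x^\Delta(A)\Big(1+\frac{(\delta'-\Delta)^2}{\Delta(1-\Delta)}\Big)^{n_j}\\
&\le B_x^\Delta(A)\,e^{(K-4)L_j}.
\end{align*}
Hence stage $j$ decides wrongly about block $j$ with total probability at most $3e^{-2L_j}$.

If $u$ is sent, this applies to every stage. If $v\ne u$ is sent, it applies to the leftmost block in which $v$ and $u$ differ. Both errors are therefore at most $\sum_{j\ge1}3e^{-2L_j}\le e^{-L}/2$. Finally, let $\Dec_u$ contain the outputs that the randomized test accepts with probability at least $1/2$. This at most doubles each error.
\end{proof}

Throughout the proof of Theorem~\ref{thm:scaling}, $E_0$ is taken sufficiently small. Note that $n\ge2/E_0$ is then large.

\smallskip
\noindent\emph{Proof of achievability.}
We treat the three parts in turn.

\noindent\textbf{Case~1.} \emph{Linear codes.}

Let $k_j=n2^{1-j}$ and $d_j=\rho^{-1}\sqrt{2k_jKL_j}$. Take for $\Code_j$ the first code of Lemma~\ref{lem:codes}, with length $n_j$ and $d=d_j$. By Lemma~\ref{lem:ball} it satisfies the hypothesis of Proposition~\ref{prop:boot}. We have $n_j/d_j\le E^{-1/2}$ and $d_j=O(\sqrt{nL}\,\sqrt j\,2^{-j/2})$. The product code is linear, and its redundancy is at most
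\[
1+J+\log\big(e+eE^{-1/2}\big)\sum_jd_j=O\Big(\sqrt{nL}\log\frac1E\Big).
\]

\noindent\textbf{Case~2.} \emph{Transitive codes, known channel.}

Take the extended BCH code with $d=\rho^{-1}\sqrt{2nL}$, and apply Lemmas~\ref{lem:codes} and~\ref{lem:ball}.

\noindent\textbf{Case~3.} \emph{Transitive codes, unknown channel.}

Here we estimate $\delta$ from short parity checks. Let $b$ be the largest power of two with $\rho^b\ge E^{1/4}$. Then $b=\Theta(\log(1/E))$, and $b\le E^{-1/2}\le n$. Start with the extended BCH code for $d=4nE^{1/4}/\rho$. Fix an additive subgroup of $\FF_{2^m}$ of order $b$, and require even parity on each of its cosets. The resulting linear code is invariant under translations. Since $\log n\le E^{-1/5}$,
\[
\frac rn\le\frac1b+O(E^{1/4}\log n)=O\Big(\frac1{\log(1/E)}\Big).
\]

Let $S$ be the average of $(-1)^{y_i}$ over all positions. Let $T$ be the average of $\prod_{i\in A}(-1)^{y_i}$ over the $n/b$ cosets $A$. If the codeword $c$ is sent and $\sigma=1-2\delta$, then
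\[
\EE S=\sigma(1-2|c|/n),\qquad \EE T=\sigma^b .
\]
Put $\tau=2\sqrt{bE}$. By Hoeffding's inequality, both statistics are within $\tau$ of their means except with probability $4e^{-2L}\le e^{-L}$. Assume that they are.

Accept the word $0$ if some $\sigma'\in[\rho,1]$ satisfies $|S-\sigma'|\le\tau$ and $|T-\sigma'^b|\le\tau$. If $c=0$, the choice $\sigma'=\sigma$ shows that we accept. Conversely, acceptance implies
\[
|\sigma-\sigma'|\le\frac{2\tau}{b\rho^{b-1}}\le4E^{1/4},
\]
and therefore $2\sigma|c|/n\le|\sigma-\sigma'|+2\tau\le8E^{1/4}$. This gives $|c|\le d$, so $c=0$.\qed

\smallskip
\noindent\emph{Proof of converse.}
Each of the two bounds compares the output of the zero word with a mixture of outputs of many codewords.

\noindent\textbf{Case~1.} \emph{Linear codes.}

Only $\delta=\Delta$ is used. We apply the overlap second moment bound of combinatorial testing~\cite{ABDL} to the difference of two sparse words with equal syndromes. Put
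\[
\kappa=\frac{\Delta^2}{1-\Delta}+\frac{(1-\Delta)^2}{\Delta}>1,\qquad t=\frac{\sqrt E}{2\kappa^2}.
\]
Draw $X\sim B_0^t$. Then draw $X'$ from $B_0^t$ conditioned on the coset $X\oplus\Code$. The marginal law of $X'$ is again $B_0^t$, and $U=X\oplus X'$ is a codeword. Let $Q=\EE B_U^\Delta$, and let $(\tilde X,\tilde X',\tilde U)$ be an independent copy of $(X,X',U)$. Expanding coordinatewise,
\[
\sum_y\frac{Q(y)^2}{B_0^\Delta(y)}=\EE\,\kappa^{|U\cap\tilde U|}.
\]
The exponent is at most the total size of the four intersections of $X$ or $X'$ with $\tilde X$ or $\tilde X'$. Each size is $\mathrm{Bin}(n,t^2)$. By H\"older's inequality,
\[
\EE\,\kappa^{|U\cap\tilde U|}\le(1+\kappa^4t^2)^n\le e^{L/4}.
\]
The two error constraints and Cauchy--Schwarz now yield
\[
(1-e^{-L})\,\PP(U\ne0)\le Q(\Dec^c)\le\sqrt{e^{-L}e^{L/4}} .
\]
As $L\ge2$, it follows that $\PP(U=0)\ge0.45$.

On the other hand,
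\[
\PP(U=0)=\sum_x\frac{B_0^t(x)^2}{B_0^t(x\oplus\Code)}\le e^{-nt/8}+2^r\,t^{nt/2}.
\]
Indeed, the words with $|x|<nt/2$ contribute at most $e^{-nt/8}$ by the Chernoff bound. The others have $B_0^t(x)\le t^{nt/2}$, and the ratios $B_0^t(x)/B_0^t(x\oplus\Code)$ sum to one on each of the $2^r$ cosets. Since $nt=L/(2\kappa^2\sqrt E)$ is large, $e^{-nt/8}\le0.2$. Hence $r\ge\frac{nt}2\log\frac1t-2$, which proves the converse in~(a).

\noindent\textbf{Case~2.} \emph{Transitive codes, unknown channel.}

We first show that any linear DID code of high rate must have many light parity checks.

\begin{proposition}\label{prop:dual}
Every linear $(\lambda_1,\lambda_2)$-DID code for $I$ satisfies
\[
1-\lambda_1\le2^r(1-q)^n+\lambda_2\sum_{s\in\Code^\perp}\theta^{|s|}.
\]
\end{proposition}
\begin{proof}
Let $X\sim B_0^q$, and let $Y$ be its image under $\mathrm{BSC}(p)$, so that $Y\sim B_0^\Delta$. The conditional mean $\EE[(-1)^{X_i}\mid Y_i]$ equals $(1-p-q)/(1-\Delta)$ or $(p-q)/\Delta$. Both values are nonnegative. The identity $1_{\Code}(x)=2^{-r}\sum_{s\in\Code^\perp}(-1)^{s\cdot x}$ therefore gives
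\[
\PP(X\in\Code\mid Y)\ge2^{-r},\quad
\PP(X\in\Code)=2^{-r}\!\sum_{s\in\Code^\perp}\!\theta^{|s|}.
\]
Use the type-I constraint at $\Delta$ and the type-II constraint at $p$:
\begin{align*}
2^{-r}(1-\lambda_1)&\le\PP(X\in\Code,\,Y\in\Dec)\\
&\le\PP(X=0)+\lambda_2\,\PP(X\in\Code).\qedhere
\end{align*}
\end{proof}

Transitivity limits the number of such checks. The next lemma is a generating-function form of a weight bound of Rao and Sprumont~\cite{RS}.

\begin{lemma}\label{lem:trans}
If $\Code$ is linear and transitive and $r\ge1$, then $\sum_{s\in\Code^\perp}\theta^{|s|}\le(1+\theta^{n/r})^r$.
\end{lemma}
\begin{proof}
Let $A$ be the image of a fixed information set of $\Code^\perp$ under a uniformly random permutation preserving $\Code$. It is again an information set, and it contains each position with probability $r/n$. Jensen's inequality gives $\theta^{|s|}\le\EE\,\theta^{(n/r)|s\cap A|}$. Now sum over $s$, noting that $s\cap A$ runs once through the subsets of $A$.
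\end{proof}

Suppose that $r/n\le\log(1/\theta)/\log(1/E)$. For small $E_0$ we get $r\le qn/2$, and so $2^r(1-q)^n\le e^{-qn/2}\le1/4$. If $r\ge1$, then $\theta^{n/r}\le E$, and Lemma~\ref{lem:trans} bounds the dual sum by $e^{rE}\le e^{L/2}$. If $r=0$, that sum is $1$. Proposition~\ref{prop:dual} then gives $1-e^{-2}\le1/4+e^{-1}$, which is false. This proves the converse in~(c).\qed

\section{DID Performance of Reed--Muller Codes}

For RM codes, uncertainty about the channel already shows in the first-order rate.

\begin{theorem}[Reed--Muller Codes]\label{thm:RM}
Consider RM codes of lengths $n=2^m\to\infty$ whose rates tend to $R\in(0,1)$. Let $d$ denote their minimum distance, and put $\beta=2\sqrt{\Delta(1-\Delta)}$.
\begin{enumerate}
\item[(a)] If the channel is known, the least $\eta$ for which they are $\eta$-DID codes is $\beta^{(1+o(1))d}$, which tends to zero.
\item[(b)] If the channel is unknown and $R>1+\log(1-q)$, every choice of decoding regions has $\lambda_1+\lambda_2\ge1-o(1)$.
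\end{enumerate}
\end{theorem}

\begin{remark}
The exponent in~(a) is that of a test between just two nearest codewords. For $R>1/2$ we have $d=o(\sqrt n)$, so these codes identify reliably although their distance is smaller than the width of a Hamming shell.
\end{remark}

\noindent\emph{Geometric preparation.}
Write $d=2^t$. The central limit theorem gives $t=m/2+O(\sqrt m)$. The codewords are the subsets of $\FF_2^m$ on which every polynomial of degree less than $t$ sums to zero, and the dimension is $\sum_{i\le m-t}\binom mi$~\cite{MS}. We need to know that light codewords are scarce. Our proof adapts the method of Kaufman, Lovett and Porat~\cite{KLP}, with the induction on weight of Abbe, Shpilka and Wigderson~\cite{ASW}.

\begin{lemma}\label{lem:light}
For these codes and each fixed $z\in(0,1)$,
\[
\sum_{c\in\Code:\ 0<|c|\le n^{0.8}}z^{|c|}\le z^{(1-o(1))d}.
\]
\end{lemma}
\begin{proof}
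Let $A(w)$ count the codewords of weight at most $w$, where $d\le w\le n^{0.8}$. Choose an integer $a$ with $8w\le2^a<16w$. For such a codeword $c$ and a uniformly random linear map $\psi:\FF_2^m\to\FF_2^a$, the expected number of points of $c$ that share their fiber with another point of $c$ is at most $w^2/2^a\le w/8$. Fix a map $\psi$, depending on $c$, for which this number is at most $w/8$.

With the convention $x_0=1$, define binary functions on $\FF_2^a$ by
\[
f_i(v)=\sum_{x\in c:\ \psi(x)=v}x_i,\qquad 0\le i\le m .
\]
If $\deg P<t-1$, then $\sum_vf_i(v)P(v)=\sum_{x\in c}x_iP(\psi(x))=0$. Thus $f_i$ lies in an RM code of dimension $\sum_{k\le a-t+1}\binom ak$. For large $m$ we have $a-t+1\le0.38a$, so this dimension is at most $2^{ah(0.38)}\le16w^{0.96}$. The list $(\psi,f_0,\dots,f_m)$ therefore takes at most $2^{m^2+16(m+1)w^{0.96}}\le2^{w^{0.97}}$ values.

Two codewords with the same list agree on every fiber that holds at most one point of each, since the $f_i$ reveal that point. The remaining fibers hold at most $w/8+w/16$ points of each codeword. Their difference thus has weight at most $w/2$, and
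\[
A(w)\le2^{w^{0.97}}A(w/2).
\]
After at most $m$ iterations the weight is below $d$, where $A=1$. Hence $\log A(w)\le mw^{0.97}\le w^{0.98}$ for large $m$. Summing $A(w)z^w$ over the integers $d\le w\le n^{0.8}$ proves the claim.
\end{proof}

\noindent\emph{Proof of achievability.}
Let $\Dec$ contain the words of $\mathcal S(n^{0.8})$ that are strictly closer to $0$ than to every nonzero codeword of weight at most $n^{0.8}$. The comparison between $0$ and $c$ errs with probability at most $\beta^{|c|}$ under either input, by the Bhattacharyya bound. Lemmas~\ref{lem:ball} and~\ref{lem:light} thus bound both errors by
\[
\exp(-\rho^2n^{0.6}/2)+\beta^{(1-o(1))d}.
\]
The first term is negligible because $d=n^{1/2+o(1)}$.\qed

\smallskip
\noindent\emph{Proof of converse.}
For~(a), compare $0$ with a codeword $c$ of weight $d$, as in~\cite{Liu}. The outputs equidistant from $0$ and $c$ give
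\[
2\eta\ge\sum_y\min\{B_0^\Delta(y),B_c^\Delta(y)\}\ge\binom d{d/2}\Big(\frac\beta2\Big)^d\ge\frac{\beta^d}{d+1}.
\]

For~(b) we quote two results. Given a linear code $\Code'$, erase each position independently with probability $\epsilon$. Let $k_\epsilon$ be the dimension of the subcode supported on the erased positions.

\begin{lemma}\label{lem:quoted}
(i) Every binary linear code satisfies Samorodnitsky's inequality $\log\sum_{s\in\Code'}(2^\epsilon-1)^{|s|}\le\EE k_\epsilon$; see~\cite{HSS}.

(ii) For RM codes of growing length with rates tending to $R'\in(0,1)$, and fixed $\epsilon<1-R'$, we have $\PP(k_\epsilon=0)\to1$~\cite{KKMPSU}.
\end{lemma}

Take $\Code'=\Code^\perp$, an RM code with rate tending to $1-R$. The hypothesis of~(b) says that $\theta<2^R-1$. We can therefore fix $\epsilon<R$ with $\theta'=2^\epsilon-1>\theta$. One position changes $k_\epsilon$ by at most one, so $\operatorname{Var}k_\epsilon\le n$ by the Efron--Stein inequality. Since $(\EE k_\epsilon)^2\,\PP(k_\epsilon=0)\le\operatorname{Var}k_\epsilon$, part~(ii) gives $\EE k_\epsilon=O(\sqrt n)$. Apply Lemma~\ref{lem:light} to the dual words of weight at most $n^{0.8}$, and part~(i) to the others:
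\[
\sum_{s\in\Code^\perp}\theta^{|s|}\le1+o(1)+2^{O(\sqrt n)}(\theta/\theta')^{n^{0.8}}=1+o(1).
\]
The hypothesis of~(b) also gives $2^r(1-q)^n\to0$. Proposition~\ref{prop:dual} completes the proof.\qed

\section{Conclusion}

Although the DID capacity of the BSC does not depend on the crossover probability, standard linear codes need to know that probability in order to reach it. Without this knowledge, random linear codes stop at a threshold that equals Wyner's common information for $I=[0,\Delta]$. RM codes also stay bounded away from rate one, and transitive linear codes can approach it only logarithmically fast. A code that verifies blocks of doubling length avoids these losses and attains the optimal order of redundancy among linear codes. We have not determined the sharp constants in Theorem~\ref{thm:scaling}, or whether RM codes share the threshold $R^*$ of random linear codes.

\begin{thebibliography}{99}
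\bibitem{AD} R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, 1989.

\bibitem{JaJa} J.~Ja'Ja', ``Identification is easier than decoding,'' in \emph{Proc. FOCS}, 1985.

\bibitem{AC} R.~Ahlswede and N.~Cai, ``Identification without randomization,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~7, 1999.

\bibitem{SPBD} M.~J. Salariseddigh, U.~Pereg, H.~Boche, and C.~Deppe, ``Deterministic identification over channels with power constraints,'' arXiv:2010.04239.

\bibitem{CDBW} P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Rate-reliability tradeoff for deterministic identification,'' arXiv:2502.02389.

\bibitem{Liu} Z.~Liu, L.~Yao, G.~Yan, Z.~Ma, and Z.~Hu, ``Reliability-dependent scaling laws of deterministic identification over binary symmetric channels,'' arXiv:2608.03282.

\bibitem{Li} Y.~Li, X.~Wang, H.~Zhang, J.~Wang, W.~Tong, G.~Yan, and Z.~Ma, ``Deterministic identification over channels without CSI,'' arXiv:2205.06523.

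\bibitem{Wyner} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.

\bibitem{SFD} M.~Spandri, R.~Ferrara, and C.~Deppe, ``Reed-Muller identification,'' arXiv:2107.07649.

\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{Galaxy} P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap,'' arXiv:2604.11782.

\bibitem{ABDL} L.~Addario-Berry, N.~Broutin, L.~Devroye, and G.~Lugosi, ``On combinatorial testing problems,'' \emph{Ann. Statist.}, vol.~38, no.~5, pp.~3063--3092, 2010.

\bibitem{RS} A.~Rao and O.~Sprumont, ``A criterion for decoding on the BSC,'' arXiv preprint, 2022.

\bibitem{KLP} T.~Kaufman, S.~Lovett, and E.~Porat, ``Weight distribution and list-decoding size of Reed--Muller codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5, 2012.

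\bibitem{ASW} E.~Abbe, A.~Shpilka, and A.~Wigderson, ``Reed--Muller codes for random erasures and errors,'' arXiv:1411.4590.

\bibitem{HSS} J.~Haz{\l}a, A.~Samorodnitsky, and O.~Sberlo, ``On codes decoding a constant fraction of errors on the BSC,'' in \emph{Proc. STOC}, 2021.

\bibitem{KKMPSU} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.
\end{thebibliography}
\end{document}
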